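\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Detecting Sparse Shift Mixtures in a Two-Sample Problem\\ with an Arbitrary Continuous Base Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $m$ controls from an unknown continuous distribution $F$ and $n\le m$ treated units, and ask whether a fraction $\eps$ of the latter have been shifted. In the sparse regime $n\eps^2=O(1)$ we find, for every $F$, an explicit quantity $J$ that governs the problem. When $\eps$ and the shift are known, detection is possible uniformly over the distributions within Kolmogorov distance $1/m$ of $F$ if and only if $J\to\infty$. One test, which knows none of the parameters, succeeds when $J\gg\log m$. For $1/n\ll\eps\ll n^{-1/2}$, no test is optimal on all neighborhoods of radius $o(1/m)$, and every rank test fails for some $F$ at which $J$ has its largest possible order. For the dense regime we give a test that is locally optimal at every $F$, up to logarithmic factors, over neighborhoods that are necessarily larger.
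\end{abstract}

\section{Introduction}

A treatment may change the outcome of a few subjects and leave the others untouched \cite{conover}. Let $X_1,\dots,X_m$ be iid from an unknown continuous distribution $F$ on $\R$, and let $Y_1,\dots,Y_n$ be an independent iid sample from $G$, where $m\ge n\ge3$. Writing $F_\mu=F(\cdot-\mu)$, we test
\begin{equation}\label{problem}
\cH_0: G=F\qquad\text{versus}\qquad \cH_1: G=(1-\eps)F+\eps F_\mu,\quad 0<\eps\le1,\quad \mu>0 .
\end{equation}
With $F$ known, this is the problem of Ingster \cite{ingster} and Donoho and Jin \cite{dj}; see \cite{caiwu} for general known nulls. Huang \cite{huang} studied \eqref{problem} with $m\asymp n$. For densities proportional to $\exp(-|x|^\gamma/\gamma)$, that paper shows that the two-sample higher criticism matches the likelihood ratio test to first order, except that the dense regime with $\gamma<1/2$ is left open. Distribution-free tests for related models appear in \cite{acw,stoepker}. Such tests are valid very generally, but their optimality is established for particular families. Indeed, the higher criticism is suboptimal for power-law tails even when $F$ is known \cite{acy}.

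We ask what can be detected, and by which test, when continuity is the only assumption on $F$.

Limits are taken as $n\to\infty$, and $m,F,\eps,\mu$ may all depend on $n$. The \emph{risk} of a test over a class of alternatives is its largest Type I error over all continuous $F=G$, plus its largest Type II error over the class. The test is asymptotically \emph{powerful} if its risk tends to $0$, and \emph{powerless} if the lower limit of its risk is at least $1$. The regime is \emph{sparse} if $n\eps^2=O(1)$ and \emph{dense} if $n\eps^2\to\infty$. We identify distribution functions with measures and put
\[
H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \Delta(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ},
\]
so that $H^2\le\Delta\le2H^2$. Given a base distribution $F'$, we write $G'=(1-\eps)F'+\eps F'_\mu$.

\subsection{A benchmark: knowing $F$ to within $1/m$}

The likelihood ratio test is asymptotically powerful exactly when $nH^2(F,G)\to\infty$. This benchmark cannot be attained for all $F$ at once, because $H^2$ depends on details of $F$ that the controls do not reveal (Proposition~\ref{prp:pieces-lower}). Compton and Valiant \cite{cv} found this obstruction in one-sample location estimation: the Hellinger benchmark is attainable up to logarithms for symmetric log-concave densities and finite mixtures of them, but not for symmetric unimodal ones. Wang and Gao \cite{wg} removed the logarithms in the log-concave case, using a formula in terms of dyadic quantiles. Without such shape constraints, Gupta, Lee and Price \cite{glp} give estimation guarantees for symmetric densities in terms of a smoothed Fisher information. In the two-sample setting, Shi, Wang and Ma \cite{swm} treat pairs whose likelihood ratio has level sets in, or close to, a given VC class.

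We use a local minimax benchmark. Consider an oracle who is told $\eps$ and $\mu$, and is also told that the base distribution lies in
\[
\cB(F)=\big\{F'\text{ continuous}:\ \sup_x|F'(x)-F(x)|\le 1/m\big\}.
\]
The radius is far below the sampling error $m^{-1/2}$ of the empirical distribution of the controls.

Divide the line into the quantile cells $I_j=\{x:(j-1)/m<F(x)\le j/m\}$, $1\le j\le m$, with $\{F=0\}$ added to $I_1$. Each cell is an interval of $F$-mass $1/m$. Define
\begin{equation}\label{J}
J=J(F)=n\eps\sum_{j=1}^m q_j\min(1,\eps m q_j),\qquad q_j=F_\mu(I_j).
\end{equation}
Note that $J$ is at most $n\eps$, the expected number of shifted observations. Our main result (Corollary~\ref{cor:main}) is that in the sparse regime, for every continuous $F$, the oracle has an asymptotically powerful test if and only if $J\to\infty$. Moreover, this test need not use what the oracle knows about $F$.

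\subsection{The shifted-run test}

Shifting some of the controls shows where the affected units would fall. Let $m_0=\lfloor m/3\rfloor\ge m/5$ and $n_0=\min(n,m_0)\ge n/5$. Keep $X_1,\dots,X_{n_0}$, and from the other controls take two disjoint groups $U_1,\dots,U_{m_0}$ and $V_1,\dots,V_{m_0}$. The $U_i$ cut the line into spacings, which we take to be closed on the right. Let
\[
N_t(y)=\#\{i:\ V_i+t\text{ lies in the same spacing as }y\}.
\]
This is the length of the run of shifted controls in which $y$ falls. For a family $\Phi$ of \emph{scores}, meaning functions $\phi:\R\to[-1,1]$, let
\begin{equation}\label{T}
T(\Phi)=\max_{\phi\in\Phi}\ \prod_{i=1}^{n_0}\Big(1+\frac{\phi(Y_i)-\phi(X_i)}8\Big).
\end{equation}
The \emph{shifted-run test} rejects when $T(\Phi)\ge m^5$ for
\begin{equation}\label{Phi}
\Phi=\{s\min(1,\eta N_t):\ t>0,\ s,\eta\in\cD\},\qquad \cD=\{2^{-i}:0\le i\le\log_2(2m)\}.
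\end{equation}
The function $N_t$ changes only when some $V_i+t$ crosses some $U_l$. Hence $|\Phi|\le(m_0^2+1)|\cD|^2\le m^4$, and the test can be computed in polynomial time.

The ingredients have a history. Shifting a sample before ranking it is due to Hodges and Lehmann \cite{hl}, and counts in spacings are classical \cite{holst}. Learning a score on part of the data is the principle of classifier tests \cite{ghp}, and products like \eqref{T} are used in testing by betting \cite{sr}.

In the sparse regime the test is powerful when $J\gg\log m$ (Section~\ref{sec:test}). As a consequence, for $m\asymp n$, it matches the likelihood ratio test to first order for every fixed bounded density with finitely many monotone pieces and a finite moment of some positive order. Section~\ref{sec:dense} gives a second test, for all $\eps$, which is optimal up to logarithms over larger neighborhoods; it settles the case $\gamma<1/2$ above. Section~\ref{sec:other} shows that, when $1/n\ll\eps\ll n^{-1/2}$, rank tests can fail even though $J\asymp n\eps$, and the radius $1/m$ cannot be reduced. It also shows that the factor $\log m$ is necessary in the worst case when $\eps=n^{-\beta}$, $1/2<\beta<1$, and $m$ is polynomial in $n$.

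\section{Lower bound}

Let $\omega(x)=x\min(1,x)$ for $x\ge0$, so that $J=(n/m)\sum_j\omega(\eps mq_j)$. The function $\omega$ is increasing, and
\begin{equation}\label{omega}
\frac{x^2}{1+x}\le\omega(x)\le\frac{2x^2}{1+x},\qquad \omega(x_1+\dots+x_r)\le r^2\sum_{i=1}^r\omega(x_i).
\end{equation}

\begin{lem}\label{lem:J}
(a) We have $J\ge n\eps^2/2$. If $S$ is a union of at most $r$ intervals, then
\[
J\ge\frac{n\eps F_\mu(S)}2\min\Big\{1,\frac{\eps F_\mu(S)}{F(S)+2r/m}\Big\}.
\]
(b) If $F'\in\cB(F)$, then $J(F)\le176\,J(F')$.
\end{lem}

\begin{proof}
(a) Suppose that $h$ cells meet $S$. By \eqref{omega} and Jensen's inequality for the convex increasing function $x^2/(1+x)$,
\[
J\ge\frac{nh}{2m}\,\omega\Big(\frac{\eps mF_\mu(S)}h\Big)=\frac{n\eps F_\mu(S)}2\min\Big\{1,\frac{\eps mF_\mu(S)}h\Big\}.
\]
Always $h\le mF(S)+2r$, and $h=m$ for $S=\R$.

(b) Let $I_j'$ and $q_j'$ correspond to $F'$. Then $I_j\subset I'_{j-1}\cup I'_j\cup I'_{j+1}$, so $q_j\le q'_{j-1}+q'_j+q'_{j+1}+2/m$, where terms with an index out of range are omitted. By \eqref{omega} and (a), $J(F)\le16(3J(F')+4n\eps^2)\le176J(F')$.
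\end{proof}

Let $f,f_\mu$ be densities of $F,F_\mu$ with respect to a common measure, and $L=f_\mu/f\in[0,\infty]$. The integrand of $\Delta(F,G)$ is
\begin{equation}\label{integrand}
\frac{\eps^2(f_\mu-f)^2}{(2-\eps)f+\eps f_\mu}.
\end{equation}
It is at most $\eps^2f$ where $L\le1$, and at most $\eps f_\mu\min(1,\eps L)$ elsewhere. Thus
\begin{equation}\label{Hbound}
H^2(F,G)\le\eps^2+\eps\int\min(1,\eps L)\,dF_\mu .
\end{equation}

\begin{thm}\label{thm:lower}
For every continuous $F$ and all $\eps,\mu$, there is $F'\in\cB(F)$ with $nH^2(F',G')\le74J(F)$. Consequently, even among tests that depend on $(F,\eps,\mu)$, all are asymptotically powerless over $\cB(F)$ if $J\to0$, and none is asymptotically powerful over $\cB(F)$ unless $J\to\infty$.
\end{thm}

\begin{proof}
We rearrange the mass inside each cell so that the resulting distribution dominates a multiple of its own shift. The device is the iteration of Rubio de Francia \cite{rdf}. Let $\nu_0=F$. Given $\nu_r$, let $\nu_{r+1}$ on $I_j$ be the restriction of $(\nu_r)_\mu$ to $I_j$, rescaled to have mass $1/m$. If that restriction vanishes, use the restriction of $F$ instead.

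Every $\nu_r$ is continuous and gives mass $1/m$ to each cell, so it lies in $\cB(F)$. Therefore $(\nu_r)_\mu(I_j)\le q_j+2/m$, which gives $(\nu_r)_\mu\le(mq_j+2)\nu_{r+1}$ as measures on $I_j$. The distribution $F'=\sum_{r\ge0}2^{-r-1}\nu_r$ also lies in $\cB(F)$, and
\[
F'_\mu\le2(mq_j+2)F'\quad\text{on }I_j .
\]
By \eqref{Hbound}, \eqref{omega} and Lemma~\ref{lem:J}(a),
\[
nH^2(F',G')\le n\eps^2+\frac{2n}m\sum_j\omega(\eps mq_j+2\eps)\le8J+33n\eps^2\le74J .
\]
Now compare the null $(F',F')$ with the alternative $(F',G')$. With $H=H(F',G')$, Le Cam's inequalities bound the sum of the errors of any test from below by $1-\sqrt n H$ and by $\frac12(1-H^2/2)^{2n}$. Both claims follow.
\end{proof}

In fact $J$ is an explicit form of the least Hellinger information in the neighborhood: with absolute constants,
\begin{equation}\label{variational}
J\asymp n\eps^2+n\inf_{F'\in\cB(F)}H^2(F',G').
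\end{equation}
For the remaining inequality, group the observations by the cells of $F'$ and keep the cells with $mq_j'\ge2$. This gives $n\Delta(F',G')\ge(J(F')-2n\eps^2)/12$, and Lemma~\ref{lem:J}(b) applies.

\section{The shifted-run test}\label{sec:test}

Define the \emph{gain} of a score by
\[
\Gamma(\phi)=2\int\phi\,d(G-F)-\int\phi^2\,d(F+G).
\]

\begin{lem}\label{lem:generic}
Let $\Phi$ be a fixed family of scores with at most $M$ distinct restrictions to any set of $2n_0$ points. The test that rejects when $T(\Phi)\ge M/\alpha$ has level $\alpha$. For each $\phi\in\Phi$, its Type II error is at most $(M/\alpha)\exp(-n_0\Gamma(\phi)/16)$.
\end{lem}

\begin{proof}
Under $\cH_0$, condition on the unordered pairs $\{X_i,Y_i\}$. The orders within the pairs are independent and uniform, so each product in \eqref{T} has conditional mean $1$. Apply Markov's inequality and a union bound over at most $M$ restrictions.

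Under $\cH_1$, let $d=\phi(Y_1)-\phi(X_1)$, so that $\E d^2\le2\int\phi^2d(F+G)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$, we get $\E(1+d/8)^{-1}\le1-\Gamma(\phi)/16$. Apply Markov's inequality to the reciprocal of the product.
\end{proof}

The largest possible gain is $\Delta(F,G)$, attained at $\phi=d(G-F)/d(G+F)$. So a test tailored to one alternative is valid under every null and is powerful when $nH^2(F,G)\to\infty$. This is why a lower bound that reflects ignorance of $F$ has to concern a set of base distributions, as Theorem~\ref{thm:lower} does.

If $0\le\phi\le1$ and $0<s\le1$, the inequalities $F+G\le2F+\eps F_\mu$ and $2s\eps\phi\le\eps^2+s^2\phi^2$ give
\begin{equation}\label{gain}
\Gamma(s\phi)\ge s\eps\int\phi\,dF_\mu-3s^2\int\phi^2\,dF-\eps^2 .
\end{equation}
The next lemma shows that run lengths recover a constant fraction of $J$, although a single spacing is a very noisy substitute for a quantile cell.

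\begin{lem}\label{lem:runs}
For each $\alpha\in(0,1)$ there are a power of two $s_\alpha\le1$ and constants $c_\alpha,C_\alpha>0$ with the following property. If $\eps/2\le\eta\le\eps$ and $J\ge C_\alpha n\eps^2$, then with probability at least $1-\alpha$,
\[
n\,\Gamma\big(s_\alpha\min(1,\eta N_\mu)\big)\ge c_\alpha J .
\]
\end{lem}

\begin{proof}
Put $\phi=\min(1,\eta N_\mu)$ and let $S(y)$ be the spacing containing $y$. Given the $U_i$, the count $N_\mu(y)$ is binomial with mean $z(y)=m_0F_\mu(S(y))$. We bound the two integrals in \eqref{gain}.

\emph{The quadratic term.} Since $z^2+z\le2z^2+1$,
\[
\E[\phi(y)^2\mid U]\le\min\{1,\eps^2(z(y)^2+z(y))\}\le2\omega(\eps z(y))+\eps^2 .
\]
Let $R_j$ be the least $r\ge1$ such that, on each side of $I_j$, the $r$ nearest cells contain some $U_i$ or exhaust that side. Then $\P(R_j>r)\le2e^{-rm_0/m}\le2e^{-r/5}$. For $y\in I_j$ we have $z(y)\le m\sum_{|i-j|\le R_j}q_i$. Using \eqref{omega} and summing over the cells,
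\[
\E\int\phi^2dF\le\eps^2+\frac4m\sum_{r\ge1}e^{-(r-1)/5}(2r+1)^3\sum_i\omega(\eps mq_i)\le\frac{C_1J}n
\]
for an absolute constant $C_1\ge1$. So $\int\phi^2dF\le2C_1J/(\alpha n)$ with probability at least $1-\alpha/2$.

\emph{The linear term.} Let $a=\alpha/88$, and call the cell $I_j$ heavy if $mq_j\ge a^{-2}$. Fix a heavy cell and draw $y$ from $F_\mu(\cdot\mid I_j)$, independently of the data. The $U_i$ cut $I_j$ into pieces whose expected number is at most $2$. Hence $y$ falls in a piece of $F_\mu$-mass less than $aq_j$ with probability at most $2a$. Otherwise $z(y)\ge amq_j/5\ge1/(5a)$, and by Chebyshev's inequality $N_\mu(y)<z(y)/2$ has conditional probability at most $20a$. Thus, with probability at least $1-22a$,
\begin{equation}\label{good}
\phi(y)\ge\frac a{20}\min(1,\eps mq_j).
\end{equation}
Let $W$ be the measure equal to $\eps\min(1,\eps mq_j)F_\mu$ on each heavy cell $I_j$ and to zero elsewhere. Its total mass is at least $J/n-\eps^2/a^2$, which is at least $J/(2n)$ if $C_\alpha\ge2/a^2$. By Markov's inequality, with probability at least $1-44a=1-\alpha/2$, the set where \eqref{good} holds carries at least half of $W$. In that case $\eps\int\phi\,dF_\mu\ge aJ/(80n)$.

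When both bounds hold, \eqref{gain} gives $n\Gamma(s\phi)\ge(sa/80-6s^2C_1/\alpha)J-n\eps^2$. Take $s_\alpha\le a\alpha/(960C_1)$, $c_\alpha=s_\alpha a/320$ and $C_\alpha\ge1/c_\alpha$.
\end{proof}

\begin{thm}\label{thm:upper}
For each $\alpha\in(0,1)$ there is a constant $C'_\alpha$ such that the following hold for every continuous $F$ and all $\eps,\mu$.

(a) The shifted-run test has level $1/m$. Its Type II error is at most $\alpha$ if $J\ge C'_\alpha(n\eps^2+\log m)$.

(b) There is a test of level $\alpha$, depending on $(\eps,\mu)$ but not on $F$, whose Type II error is at most $\alpha$ if $J\ge C'_\alpha(n\eps^2+1)$.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:generic} conditionally on the $U_i$ and $V_i$. In (a) the level follows from $|\Phi|\le m^4$. Since $J\le m\eps$, the condition on $J$ with $C'_\alpha$ large forces $\eps\ge1/m$ and $m\ge1/s_{\alpha/2}$. So $\cD$ contains $s_{\alpha/2}$ and some $\eta\in[\eps/2,\eps]$. By Lemma~\ref{lem:runs}, the Type II error is at most $\alpha/2+m^5\exp(-c_{\alpha/2}J/80)\le\alpha$. For (b), use the single score $s_{\alpha/2}\min(1,\eps N_\mu)$, and replace the threshold $m^5$ by $1/\alpha$.
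\end{proof}

\begin{cor}\label{cor:main}
Assume $n\eps^2=O(1)$, and let $F$ be any sequence of continuous distributions. With $(\eps,\mu)$ known, an asymptotically powerful test over $\cB(F)$ exists if and only if $J\to\infty$. The shifted-run test is asymptotically powerful over $\cB(F)$ if $J\gg\log m$.
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with Lemma~\ref{lem:J}(b), letting $\alpha\to0$ slowly.
\end{proof}

We now compare with the likelihood ratio test. Fix $A\ge1$. Let $\cF_k$ be the class of $F$ such that $F([-m^A,m^A])\ge1-1/m$ and $F$ has a density $f\le m^A$ that is monotone on each of at most $k$ intervals partitioning $\R$.

\begin{prp}\label{prp:pieces}
There is a constant $C_A$ such that, for all $F\in\cF_k$,
\[
nH^2(F,G)\le C_A\big[1+J\log m+(Jkn/m)^{1/2}(\log m)^{3/2}\big].
\]
Hence, if $n\eps^2=O(1)$ and $F\in\cF_k$, the shifted-run test is asymptotically powerful when
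\begin{equation}\label{pieces}
nH^2(F,G)\gg\big(1+\sqrt{kn/m}\big)\log^2m .
\end{equation}
\end{prp}

\begin{proof}
Since $H^2\le2\eps$, we may assume $\eps\ge1/m$. As in \cite{pjl,cv}, we approximate level sets of $L$. Let $v$ range over the numbers $2^im^{-A-1}\le m^A$ with $i\ge0$, and $\tau$ over the powers of two in $[1,1/\eps]$. Put
\[
S_\tau=\bigcup_v\{v\le f_\mu<2v,\ f\le2v/\tau\},\qquad a_\tau=n\eps^2\tau F_\mu(S_\tau)\le n\eps F_\mu(S_\tau).
\]
The line splits into at most $2k$ intervals on which $f$ and $f_\mu$ are both monotone. So $S_\tau$ is a union of at most $r=O_A(k\log m)$ intervals. Also $F(S_\tau)\le2F_\mu(S_\tau)/\tau$. Lemma~\ref{lem:J}(a) gives $8J\ge\min\{a_\tau,\,a_\tau^2m/(nr)\}$, and therefore $a_\tau\le8J+(8Jrn/m)^{1/2}$.

The set $\{f_\mu<m^{-A-1}\}$ has $F_\mu$-mass at most $3/m$. Outside it, $S_\tau$ contains every point with $L\ge\tau$, so that $\min(1,\eps L)\le\eps+2\sum_\tau\eps\tau\1_{S_\tau}$. By \eqref{Hbound}, $nH^2\le2n\eps^2+3+2\sum_\tau a_\tau$. There are $O(\log m)$ values of $\tau$, and $n\eps^2\le2J$. This proves the inequality, and it shows that \eqref{pieces} implies $J\gg\log m$.
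\end{proof}

A fixed bounded density with $k$ monotone pieces and a finite moment of some positive order belongs to $\cF_k$ for large $A$. For such a density and $m\asymp n$, the condition $nH^2\gg\log^2n$ suffices. This covers all generalized Gaussian and Student distributions. Proposition~\ref{prp:pieces-lower} shows that the term $\sqrt{kn/m}$ is needed.

\section{The dense regime}\label{sec:dense}

When $n\eps^2\to\infty$, no test competes with the oracle on all the sets $\cB(F)$; see Theorem~\ref{thm:radius}(b). We therefore change the neighborhood in \eqref{variational}. Let
\[
\rho(P,Q)=\sup_{I\text{ interval}}\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,\qquad r_m=10\sqrt{(\log m)/m},
\]
and
\[
\cB^\circ(F)=\{F'\text{ continuous}:\rho(F',F)\le2r_m\},\qquad J^\circ=n\inf_{F'\in\cB^\circ(F)}H^2(F',G').
\]

\begin{thm}\label{thm:dense}
Every test has risk at least $1-\sqrt{J^\circ}$ over $\cB^\circ(F)$, and none is asymptotically powerful over $\cB^\circ(F)$ unless $J^\circ\to\infty$. Conversely, there is a test of level $1/m$, depending only on $(m,n)$, whose Type II error at any continuous $F$, any $\eps\in(0,1]$ and any $\mu>0$ is at most
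\[
1/m+2m^9\exp(-J^\circ/640).
\]
In particular, this test is asymptotically powerful at $F$ when $J^\circ\gg\log m$.
\end{thm}

We form a multiscale confidence set for $F$, in the spirit of \cite{essential}, and choose scores by the minimax principle for convex hypotheses \cite{lecam,gjn}. The difficulty is that members of the confidence set can be arbitrarily irregular, so the shift cannot be restricted to a grid. We handle this by a F{\o}lner-type average over translates of a partition.

\begin{proof}
The lower bounds follow from Le Cam's inequalities as in Theorem~\ref{thm:lower}.

\emph{The confidence set.} We use the relative deviation inequalities \cite[Theorem~5.1]{bbl}. They state that, for an empirical measure $P_N$ and a class of sets with shatter coefficient $\mathbb S$, each of $(P-P_N)/\sqrt P$ and $(P_N-P)/\sqrt{P_N}$ is uniformly at most $2\{(\log\mathbb S(2N)+\log(4/\delta))/N\}^{1/2}$ with probability at least $1-\delta$. For intervals, $\mathbb S(2N)\le(2N+1)^2$. Let $\hat F$ be the empirical distribution of the $U_i$, and
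\[
\cC=\{F'\text{ continuous}:\rho(F',\hat F)\le r_m\}.
\]
Taking $\delta=1/(2m)$ shows that $F\in\cC$ with probability at least $1-1/m$, and then $\cC\subset\cB^\circ(F)$. The set $\cC$ is convex. Membership in it depends only on the values $F'(U_i)$, because these determine the infimum and supremum of $F'(I)$ over the intervals containing exactly a given set of sample points.

\emph{The test.} For $t>0$, let $\Pi(t)$ be the partition of $\R$ with cut points $U_i+rt$, where $r$ is an integer and $|r|\le m$. Let $\Delta_t(P,Q)$ be $\Delta$ computed from the masses of its cells. For $\eta\in\cD$, put $G'_{\eta,t}=(1-\eta)F'+\eta F'_t$. The scores that are constant on the cells form a compact convex set. Their gain at $(F',G'_{\eta,t})$ is concave in the score and affine in the cell masses, and its maximum over these scores is $\Delta_t$. By the minimax theorem, one such score $\phi_{\eta,t}$ has gain at least
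\begin{equation}\label{minimax}
\inf_{F'\in\cC}\Delta_t(F',G'_{\eta,t})
\end{equation}
at $(F',G'_{\eta,t})$ for every $F'\in\cC$.

The values of $\phi_{\eta,t}$ on the successive cells can be chosen to depend only on $\eta$ and on the ordering, ties included, of the points $U_i+rt$ with $|r|\le m+1$. Indeed, two configurations with the same ordering are related by an increasing homeomorphism of $\R$. It maps the one confidence set onto the other and preserves all the masses in the optimization problem.

Now add any $2n_0$ fixed points to the configuration. We have at most $2m^2$ affine functions of $t$, which take at most $4m^4+1$ orderings. So the family $\Phi^\circ=\{\phi_{\eta,t}\}$ has at most $(4m^4+1)|\cD|\le m^8$ restrictions to the added points. We reject when $T(\Phi^\circ)\ge m^9$. By Lemma~\ref{lem:generic} the level is $1/m$.

\emph{The partition loses little.} We claim that for each $F'\in\cC$ there is $F''\in\cC$ with
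\begin{equation}\label{folner}
\Delta(F'',G''_{\eta,\mu})\le\Delta_\mu(F',G'_{\eta,\mu})+\frac2{m+1}.
\end{equation}
For $0\le j\le m+1$, let $\Pi_j$ have cut points $U_i+r\mu$ with $j-m\le r\le j$. Let the operator $K_j$ spread the mass of each bounded cell of $\Pi_j$ uniformly over that cell. On each unbounded cell it uses the unit exponential law started at the finite endpoint. Since $\Pi_{j+1}=\Pi_j+\mu$, we have $(K_jF')_\mu=K_{j+1}F'_\mu$. Set
\[
F''=\frac1{m+1}\sum_{j=0}^mK_jF' .
\]
For $j\le m$ every $U_i$ is a cut point of $\Pi_j$, so $F''\in\cC$. Moreover,
\[
G''_{\eta,\mu}=\frac1{m+1}\Big[(1-\eta)K_0F'+\eta K_{m+1}F'_\mu+\sum_{j=1}^mK_jG'_{\eta,\mu}\Big].
\]
For $1\le j\le m$, the partition $\Pi(\mu)$ refines $\Pi_j$, so $\Delta(K_jF',K_jG'_{\eta,\mu})\le\Delta_\mu(F',G'_{\eta,\mu})$. The joint convexity of $\Delta$ and the bound $\Delta\le2$ now give \eqref{folner}.

\emph{Power.} We may assume $J^\circ>16$, since otherwise the asserted bound exceeds $1$. As $J^\circ\le2n\eps$, there is then $\eta\in\cD\cap[\eps/2,\eps]$. By \eqref{integrand}, replacing $\eps$ by $\eta$ reduces $\Delta$ by a factor of at most $8$. On the event $F\in\cC$, \eqref{minimax} and \eqref{folner} show that $\phi_{\eta,\mu}$ has gain at least $(J^\circ/8-2)/n>0$ when the base is $F$ and the fraction is $\eta$. The gain is affine in the fraction and nonpositive at fraction $0$, so it is at least as large at $\eps$. Lemma~\ref{lem:generic} completes the proof.
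\end{proof}

Here is a simple sufficient condition. Suppose that, for some interval $I$, the number $d=|\sqrt{F_\mu(I)}-\sqrt{F(I)}|$ satisfies $n\eps^2d^2\gg\log m$. Then $d\gg r_m$, so the corresponding number is eventually at least $d/2$ for every $F'\in\cB^\circ(F)$. The contribution of $I$ to $\Delta$ gives $J^\circ\ge n\eps^2d^2/16$, and the test is powerful.

In the generalized Gaussian model, take $m\asymp n$, $\eps=n^{-\beta}$ and $\mu=n^{s-1/2}$, with $\beta,s\in(0,1/2)$. The interval $(0,\infty)$ gives $d^2\asymp\mu^2$. For the interval $(\mu,2\mu)$, both masses have order $\mu$ and their difference has order $\mu^{1+\gamma}$, so $d^2\asymp\mu^{1+2\gamma}$. The test is thus powerful when
\[
s>\min\Big\{\beta,\ \frac12-\frac{1-2\beta}{1+2\gamma}\Big\}.
\]
The hypotheses merge when this inequality is reversed \cite{acw}. So the boundary is attained for every $\gamma>0$.

\section{Other tests}\label{sec:other}

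We now show what other tests cannot do. The proofs share a standard reduction. Let $\Lambda$ be a random measure with total mass in $[1,3]$, and let $F$ be its normalization; unless stated otherwise, $\Lambda=F$. Given $\Lambda$, replace the samples by independent Poisson processes. The first has intensity $2m\Lambda$. The second has intensity $2n\Lambda$ under the null and $2n((1-\eps)\Lambda+\eps\Lambda_\mu)$ under the alternative. With probability tending to $1$ they have at least $m$ and $n$ points, and any test can be run on random subsamples. It therefore suffices to show that the two mixtures over $\Lambda$ merge in total variation. We use two facts.
\begin{itemize}
\item[(P1)] Changing an intensity from $\lambda$ to $\lambda'$ moves the law of the process by at most $H(\lambda,\lambda')$ in total variation. In particular, suppose that $n\eps^2\to0$ and $\Lambda_\mu=R+W$, for measures $R,W$ with $R\le e^2\Lambda$. Then the alternative intensity may be replaced by $2n(\Lambda+\eps W)$, since the squared Hellinger distance between the two is $O(n\eps^2)$.
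\item[(P2)] Under intensity $\lambda$, the product of the likelihood ratios for intensities $(1+u)\lambda$ and $(1+v)\lambda$ has mean $\exp(\int uv\,d\lambda)$.
\end{itemize}

\subsection{Rank tests}

A rank test depends only on the ordering of the pooled sample. The higher criticism, Wilcoxon, Kolmogorov--Smirnov and tail-run tests of \cite{huang} are rank tests, and so is any scan of the sample counts over intervals.

\begin{thm}\label{thm:rank}
Assume $1/n\ll\eps\ll n^{-1/2}$ and $\mu=1$. Every rank test, even one depending on $\eps$, is asymptotically powerless over the class of continuous $F$ with $J\ge n\eps/136$.
\end{thm}

\begin{proof}
Let $N=\lceil n\eps\rceil$ and $D=\lceil1/\eps\rceil$. Divide $[0,1)$ into $N$ equal blocks, and each block into $D$ equal intervals. Choose one interval in each block, uniformly and independently, and let $E$ be their union. Then $b=(1+D\1_E)/2$ is a probability density on $[0,1)$. Let $\nu$ have quantile function $v\mapsto\int_0^vb$, and put
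\[
F=\tfrac12\Unif[0,1)+\sum_{r\ge1}2^{-r-1}\nu(\cdot-r),\qquad E'=\tfrac12+\tfrac14E,\qquad S=F^{-1}(E').
\]
The ratio $L$ equals $0$ on $[0,1)$, $1+D\1_S$ on $[1,2)$, and $2$ on $[2,\infty)$. The set $S$ consists of $N$ intervals, with $F(S)\le\eps/4$ and $F_\mu(S)\ge1/4$. Eventually $2N/m\le4\eps$, and Lemma~\ref{lem:J}(a) gives $J\ge n\eps/136$.

Apply (P1) with $dW=D\1_S\,dF$, and then transform all observations by $F$, which preserves their ranks. The controls now have intensity $2m$ on $[0,1]$. The treated units have intensity $2n$ under the null and $2n(1+\eps D\1_{E'})$ under the alternative. By (P2), the likelihood ratio averaged over $E$ has second moment
\[
\Big(1+\frac{e^u-1}D\Big)^N,\qquad u=\frac{n\eps^2D}{2N}\le1 .
\]
This is at most $\exp(2N/D)\le\exp(4n\eps^2)\to1$.
\end{proof}

Over this class the shifted-run test is powerful as soon as $n\eps\gg\log m$. So, for $m\asymp n$, slightly more than $\log n$ affected units suffice, while rank tests fail with any number that is $o(\sqrt n)$.

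\subsection{Tests that know $F$ but not the shift}

The logarithm in Corollary~\ref{cor:main} cannot be removed for all $F$, at least when $m$ is polynomial in $n$.

\begin{prp}\label{prp:log}
Let $\eps=n^{-\beta}$ with $1/2<\beta<1$. There are $c_\beta>0$ and a sequence of continuous $F$ such that every test, even one depending on $(F,\eps)$, is asymptotically powerless over the shifts $\mu$ with $J\ge c_\beta\log n$.
\end{prp}

\begin{proof}
Let $c=(2\beta-1)/(4e^2)$ and $D=\lfloor cn^{2\beta-1}\log n\rfloor$. Let $F$ be the equal mixture of the standard Laplace law and $\Unif[0,1/D)$. Draw $\mu$ uniformly from $\{1+l/D:0\le l<D\}$, and let $S=[\mu,\mu+1/D)$. Then $F_\mu(S)\ge1/2$ and $F(S)\le1/D$. Eventually $D\le m$, and Lemma~\ref{lem:J}(a) gives $J\ge\min(n\eps/4,\,n\eps^2D/24)\ge c_\beta\log n$.

Apply (P1) with $W=\frac12\Unif(S)$. The $D$ possible sets $S$ are disjoint, and the density of $F$ on them is at least $e^{-2}/4$. By (P2), the likelihood ratio averaged over $\mu$ has second moment at most $1+D^{-1}\exp(2e^2n\eps^2D)\le1+n^{\beta-1/2}/D\to1$.
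\end{proof}

\subsection{Tests aimed at smaller neighborhoods}

The next result shows that the radius of $\cB(F)$ has the smallest attainable order when $1/n\ll\eps\ll n^{-1/2}$. In the dense regime, it shows that $\cB(F)$ is too small, and that the radius of $\cB^\circ(F)$ is the smallest attainable up to a factor $\sqrt{\log m}$.

\begin{thm}\label{thm:radius}
Consider either of the following cases, where balls consist of continuous distributions.

(a) $1/n\ll\eps\ll n^{-1/2}$, and $\cN(F)$ is the Kolmogorov ball about $F$ of radius $\delta=o(1/m)$.

(b) $n\eps^2\to\infty$, and $\cN(F)$ is the union of $\cB(F)$ and the $\rho$-ball about $F$ of radius $r=o(m^{-1/2})$.

\noindent Then there are shifts $\mu$ and classes $\cA$ of base distributions such that, with $(\eps,\mu)$ known, the minimax risk over $\cN(F)$ tends to $0$ uniformly in $F\in\cA$, and yet every test is asymptotically powerless over $\cA$.
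\end{thm}

\begin{proof}
(a) We give the construction with two parameters, $a\in(0,1]$ and an integer $K\le m$ tending to infinity. Let $\mu=1$, divide $[1,2)$ into equal intervals $B_1,\dots,B_K$, and let $\xi_l$ be iid uniform on $\{0,1\}$. Put
\begin{equation}\label{gaps}
\Lambda=a\Unif[0,1)+\frac1m\sum_{l=1}^K\xi_l\Unif(B_l)+e^{2-x}\1\{x\ge2\}\,dx .
\end{equation}
Let $\cA$ consist of the normalizations $F$ for which at least $K/3$ of the $\xi_l$ vanish. This event has probability tending to $1$. If $S$ is the union of the $B_l$ with $\xi_l=0$, then $F(S)=0$ and $F_\mu(S)\ge a/9$ for $F\in\cA$.

We first show that all tests are powerless over $\cA$ when
\begin{equation}\label{gapcond}
nm\eps^2a^2/K\to0 .
\end{equation}
Apply (P1) with $W=a\Unif[1,2)$. The pairs of counts in the $B_l$ are then sufficient. With $\lambda=2n/m\le2$ and $t=2n\eps a/K$, they are iid with laws
\begin{align*}
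P&=\tfrac12\delta_0\otimes\delta_0+\tfrac12\Poi(2)\otimes\Poi(\lambda),\\
Q&=\tfrac12\delta_0\otimes\Poi(t)+\tfrac12\Poi(2)\otimes\Poi(\lambda+t)
\end{align*}
under the null and the alternative. Split $Q-P$ according to the two components, and bound $P$ from below by its second component. This gives
\[
\chi^2(Q,P)\le e^4\big(t^2+e^{t^2/\lambda}-1\big)+\big(e^{t^2/\lambda}-1\big).
\]
Under \eqref{gapcond} we have $Kt^2/\lambda\to0$, so $K\chi^2(Q,P)\to0$ and the product laws merge.

Now take $a=1$ and $K=\lceil wnm\eps^2\rceil$, where $w\to\infty$ so slowly that $wn\eps^2\to0$ and $wm\delta\to0$. Then eventually $K\le m$, and \eqref{gapcond} holds. For $F\in\cA$ and $F'\in\cN(F)$ we have $F'(S)\le2K\delta\to0$ and, eventually, $F'_\mu(S)\ge1/10$. Let $s=\min\{1,\eps/(120K\delta)\}$. By \eqref{gain}, the score $s\1_S$ satisfies $n\Gamma\ge ns\eps/20-n\eps^2\to\infty$, uniformly over $\cN(F)$. Lemma~\ref{lem:generic} provides the required test.

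(b) Let $\theta\to0$ so slowly that $r\sqrt m=o(\theta)$, $\theta^9n\eps^2\to\infty$ and $\theta^{12}m\to\infty$. Put
\[
\sigma=\theta^4,\qquad p=\frac1{\theta^6m},\qquad \mu=3p,\qquad K=\Big\lceil\frac m{\theta^3n\eps^2}\Big\rceil .
\]
Then $mp\sigma^2=\theta^2$, $n\eps^2\sigma^2Kp\asymp1/\theta$, $K\mu\to0$ and $n\mu^2\to0$.

Let $f_0(x)=\frac13\exp(-\operatorname{dist}(x,[0,1]))$ and $B_l=[(2l-2)\mu,(2l-1)\mu)$ for $1\le l\le K$. Given iid uniform signs $\xi_l$, let $\zeta$ equal $\xi_l$ on the left half of $B_l$, $-\xi_l$ on its right half, and $0$ outside these intervals. Let $\cA$ consist of the densities $f_0+\sigma\zeta/3$.

Passing from $F\in\cA$ to $F'\in\cN(F)$ changes the mass of each half of $B_l$ and of $B_l+\mu$ by at most $\max(2/m,\,2r\sqrt p+r^2)=o(\sigma p)$. So, with $\psi=\zeta(\cdot-\mu)$, uniformly in $F$ and $F'$,
\[
\int\psi\,d(G'-F')=(1+o(1))\eps\sigma Kp,\qquad \int\psi^2d(F'+G')=(2+o(1))Kp .
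\]
The score $\eps\sigma\psi/2$ thus has $n\Gamma\asymp1/\theta$ over $\cN(F)$, and Lemma~\ref{lem:generic} applies.

It remains to show that the mixtures merge. Since $|f_0(\cdot-\mu)-f_0|\le2\mu f_0$ and $n\mu^2\to0$, the first sentence of (P1) lets us replace the alternative density by $f_0+\sigma((1-\eps)\zeta+\eps\psi)/3$. The blocks $B_l\cup(B_l+\mu)$ are independent. Three types of points matter in a block: controls in $B_l$, treated units in $B_l$, and treated units in $B_l+\mu$. Their mean numbers are $(\lambda_1,\lambda_2,\lambda_3)=(2mp,2np,2np)$. Relative to the law $\P_*$ obtained with $\sigma=0$, the block has likelihood ratio
\[
L_b=\frac12\sum_{\xi=\pm1}\ \prod_{\text{points}}(1+\xi b_cz).
\]
Here $c$ is the type of the point and $z=\pm1$ indicates its half. The coefficients are $b=(\sigma,\sigma,0)$ under the null and $b'=(\sigma,(1-\eps)\sigma,\eps\sigma)$ under the alternative.

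Let $N$ be the number of these points and $\kappa=(1-\sigma^2)^{-1/2}$. By the arithmetic-geometric mean inequality, $L_b\ge\kappa^{-N}$. With $\langle u,v\rangle=\sum_c\lambda_cu_cv_c$, the Poisson generating function gives
\[
\E_*[\kappa^NL_uL_v]=e^{(\kappa-1)\sum_c\lambda_c}\cosh(\kappa\langle u,v\rangle),
\]
and the exponent is $O(\theta^2)$. Expanding $\cosh$, the $\chi^2$ divergence for one block is at most
\[
\E_*[\kappa^N(L_{b'}-L_b)^2]=e^{O(\theta^2)}\sum_{i\ge1}\frac{\kappa^{2i}}{(2i)!}\big\|b^{\otimes2i}-(b')^{\otimes2i}\big\|^2 .
\]
Since $\|b\|,\|b'\|\le2\theta$, the norm in the sum is at most $2i(2\theta)^{2i-1}\|b-b'\|$. Also $\|b-b'\|^2=4np\eps^2\sigma^2$. The sum of the $K$ divergences is therefore $O(\theta^2Knp\eps^2\sigma^2)=O(\theta)\to0$.
\end{proof}

The construction \eqref{gaps} also shows that \eqref{pieces} is sharp up to its logarithmic factor, in the following range.

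\begin{prp}\label{prp:pieces-lower}
Assume $n\eps^2\to0$, $\mu=1$, $k\to\infty$ and $k\le nm\eps^2$. If $0<h=o(\sqrt{kn/m})$, then every test is asymptotically powerless over $\{F\in\cF_k:nH^2(F,G)\ge h\}$.
\end{prp}

\begin{proof}
In \eqref{gaps} take $K=k-3$ and $a=9h/(n\eps)$. Then $K=o(m)$, $a\to0$, and \eqref{gapcond} holds. For large $n$ every $F\in\cA$ belongs to $\cF_k$. Since $F(S)=0$, we have $nH^2(F,G)\ge nG(S)\ge n\eps a/9=h$.
\end{proof}

Thus, in this range and up to powers of $\log m$, about $kn$ controls are necessary and sufficient to match the likelihood ratio test over $\cF_k$. Taking $k=\lfloor nm\eps^2\rfloor$ shows that, for $1/n\ll\eps\ll n^{-1/2}$ and unrestricted $F$, no condition $nH^2\ge h$ with $h=o(n\eps)$ guarantees detection, although $nH^2$ never exceeds $2n\eps$.

\end{document}
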